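# How far does no-overfitting extend? Limits for shallow ReLU networks trained with hinge loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** George, Murray, Swartworth and Needell showed that a two-layer ReLU network trained on the hinge loss can fit every clean point while the corrupt points stop activating all of its neurons. They proved this *no-overfitting* outcome for signal strengths $\gamma\le c/k$, where $k$ of the $n$ labels in each class are flipped, and conjectured that the bound can be relaxed. We show that it can be relaxed to $k^{-1/2}$, up to logarithmic factors, and no further. Two other training outcomes set the limit. In dimension below about $2k\log(n/k)$, gradient descent never terminates, yet every neuron recovers the signal direction and the test error is exactly zero. At a constant noise rate and fixed width, there is a sharp threshold at dimension $d^*=\frac{2kn}{n-k}\log k$. Above $d^*$ no corrupt point is fitted. In a range below $d^*$, some corrupt points are revived late in training, and $k^{1-d/d^*+o(1)}$ of them are memorized.

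## 1 Introduction

An overparameterized network is able to memorize mislabeled data, but gradient descent (GD) need not make it do so. George et al. (2023) made this precise for shallow ReLU networks trained with the hinge loss on two noisy clusters. As the signal strength $\gamma$ grows, they find harmful overfitting, then benign overfitting, and then no-overfitting. In the last regime the clean points reach zero loss and the corrupt points are switched off.

Their no-overfitting theorem assumes $d\gtrsim\gamma^{-2}\log n$ and $1/n\lesssim\gamma\lesssim1/k$. At a constant noise rate this confines $\gamma$ to a window of constant relative width. A stronger signal should only make corrupt points easier to ignore, so one might expect the upper bound on $\gamma$ to be removable. We show that it is not, and we determine how far it can be raised.

### 1.1 Contributions and related work

We keep the data model, network and algorithm of George et al. (2023), and prove three results.

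1. **No-overfitting.** Theorem 3.1 replaces $\gamma\lesssim1/k$ by the requirement that $d$ exceed $k$ by logarithmic factors. This proves the conjecture stated after their Theorem 3.8, for all $\gamma\le k^{-1/2}\log^{-2}k$.
2. **Non-termination.** Theorem 3.2 shows that if $d\le(2-\epsilon)k\log(n/k)$, then training never stops and each corrupt point is assigned its true label.
3. **Partial overfitting.** Theorem 3.3 locates the threshold for no-overfitting at a constant noise rate, including its leading constant. It also counts the points memorized below the threshold. There, lowering the dimension *increases* memorization.

The closest follow-up work is that of Karhadkar et al. (2024), who prove benign overfitting under the hinge loss for $d\gtrsim n$. Their activation is the leaky ReLU, so points cannot be switched off and the present question does not arise. Frei et al. (2022) and Xu and Gu (2023) treat the logistic loss on nearly orthogonal data, in regimes where all labels are fitted. Lai et al. (2026) track active and inactive examples in high-dimensional ReLU regression.

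Two results on linear models are close in spirit. Ardeshir et al. (2021) show that all training points become support vectors at $d=2n\log n$. Their threshold, like ours in Theorem 3.3, comes from the largest of many nearly Gaussian inner products, but it concerns a convex program. Talwar (2020) shows that hinge loss minimizers resist flipped labels because many clean gradients outweigh the sum of the corrupt ones. Theorem 3.2 rests on the same balance, and resembles the exact decoding results of Candès and Tao (2005).

We also borrow several techniques. The early alignment argument is adapted from George et al. (2023). The termination argument is the perceptron argument, used for networks by Brutzkus et al. (2018). Leave-one-out analysis of GD appears, for example, in Ma et al. (2020).

## 2 Preliminaries

### 2.1 Data model

Fix a unit vector $v\in\mathbb R^d$. Let $\xi_1,\dots,\xi_{2n}$ be independent and uniform on the unit sphere of $v^\perp$, and set
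$$x_i=(-1)^i\big(\sqrt\gamma\,v+\sqrt{1-\gamma}\,\xi_i\big),\qquad y_i=(-1)^i\beta_i .$$
Point $i$ is *clean* if $\beta_i=1$ and *corrupt* if $\beta_i=-1$. The *cluster* $\mathcal C_s=\{i:(-1)^i=s\}$, for $s=\pm1$, contains $k$ corrupt points, fixed in advance. A test point is $x=y(\sqrt\gamma v+\sqrt{1-\gamma}\,\xi)$, with a uniform sign $y$ and fresh noise $\xi$. The test error of $f$ is $\mathbb P(yf(x)\le0)$.

### 2.2 Network architecture, optimization and initialization

Let $\phi(z)=\max\{z,0\}$ and $f(x)=\sum_{j=1}^{2m}(-1)^j\phi(\langle w_j,x\rangle)$. The weights start independent and uniform on the sphere of radius $\lambda_w$. The loss of point $i$ is $\phi(1-y_if(x_i))$.

Point $i$ *activates* neuron $j$ if $\langle w_j,x_i\rangle>0$. It *updates* neuron $j$ if, in addition, its loss is positive. One GD step adds $(-1)^j\eta\,y_ix_i$ to $w_j$ for every such pair. Training *terminates* when no point updates any neuron. The outcome is *no-overfitting* if training terminates, all clean points have zero loss, and no corrupt point activates a neuron.

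### 2.3 Notation

We write $i\sim j$ if $i$ and $j$ have the same parity. The neurons with $(-1)^j=s$ form *block* $s$. We use $C$ and $c$ for large and small positive constants. "With high probability" means with probability tending to one as $n\to\infty$. Put
$$g=\frac{\gamma}{1-\gamma},\qquad h=m(1-\gamma)\eta,\qquad u_i=\sqrt g\,v+\xi_i,$$
$$\theta_j=(-1)^jm\sqrt{1-\gamma}\,w_j,\qquad p_{ij}=\langle\theta_j,u_i\rangle .$$
Then
$$(-1)^if(x_i)=\frac1m\sum_{j\sim i}\phi(p_{ij})-\frac1m\sum_{j\not\sim i}\phi(-p_{ij}),\tag{1}$$
and an update by point $i$ adds $h\beta_iu_i$ to $\theta_j$.

We decompose $\theta=(a/\sqrt g)v+z$ with $z\perp v$, so that $\langle\theta,u_i\rangle=a+\langle z,\xi_i\rangle$. Iteration $t\ge1$ occurs at *time* $\tau=h(t-1)$, and we interpolate linearly between iterations. Let $T_{ij}(\tau)$ be $h$ times the number of updates of neuron $j$ by point $i$ during $[0,\tau]$.

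## 3 Results

We work under the hypotheses of the no-overfitting theorem of George et al. (2023), up to constants. The condition $\gamma\le c/k$ is removed and the step size is made explicit.

**Assumption 1.** For a sufficiently large $C$ and a sufficiently small $c\le1/100$,
$$2\le k\le cn,\quad m\le e^{cn},\quad \frac Cn\le\gamma\le\frac12,\quad d\ge C\gamma^{-2}\log n,\quad \lambda_w\le\eta\le(mn)^{-C}.$$

The three proofs start from the same observation. After one step, each neuron is activated by exactly the cluster of its own sign. While the opposite cluster stays inactive and the clean points stay active, each block performs subgradient descent on a convex function. The outcome depends on where this convex dynamics leads and on whether the activation pattern survives. Full proofs are in the appendices.

### 3.1 No-overfitting

**Theorem 3.1.** *Let Assumption 1 hold, and suppose that $d\ge Ck\log^4k\,\log n$ or that $d\ge C\max\{n,k\log n\}$. Then with high probability:*

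1. *Training terminates within $C(k+\gamma^{-1})/\eta$ iterations.*
2. *The outcome is no-overfitting.*
3. *The test error is at most $\exp(-cd\min\{\gamma,1/k\})$.*

*Proof sketch.* In the convex dynamics the noise component $z$ has norm $O(\sqrt{k+1/\gamma})$. It is independent of the opposite cluster, which therefore stays inactive. To see that a clean point stays active, we compare with the dynamics in which that point is deleted. See Appendix C.

### 3.2 Non-termination

**Theorem 3.2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let Assumption 1 hold, with $C_\epsilon\le k\le n/C_\epsilon$ and $d\le(2-\epsilon)k\log(n/k)$. Then with high probability:*

1. *Training never terminates. Every corrupt point updates $m$ neurons at every iteration $t\ge1$.*
2. *For all $t\ge C/(\eta m\sqrt\gamma)$ and all $j$,*
$$\Big\|w_j-\frac{(-1)^j}{m\sqrt\gamma}\,v\Big\|\le\frac{C\eta n^2}{\sqrt\gamma}.$$
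3. *At these iterations the test error is exactly zero, and each corrupt point has loss $2+o(1)$.*

*Proof sketch.* In this dimension, every direction that lowers the loss of the corrupt points raises the loss of the clean points by more. Hence the pure signal vector is a sharp minimum of the convex function. Early training brings the neurons close to it, and they never leave. See Appendix D.

### 3.3 Partial overfitting

Let $\kappa=k/n$, $K=k/(1-\kappa)$ and $d^*=2K\log k$.

**Theorem 3.3.** *Fix $m\ge1$, $q\in(0,1/2)$ and $\alpha>1-q/2$. Let Assumption 1 hold with $\gamma\le n^{-q}$. Suppose that $\kappa$ tends to a positive limit and that $d/d^*\to\alpha$. Then with high probability:*

1. *Training terminates within $O(n/\eta)$ iterations. Clean points have loss $0$, and each corrupt point has loss $0$ or $1$.*
2. *If $\alpha>1$, the outcome is no-overfitting. If $\alpha<1$, the number of corrupt points with zero loss is $k^{1-\alpha+o(1)}$.*
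3. *The test error is $k^{-\alpha+o(1)}$.*

Here $d\gg n$, so the points are linearly independent and networks with the no-overfitting pattern exist. For $\alpha<1$, GD simply does not find one.

*Proof sketch.* To switch off the corrupt points of its own cluster, block $s$ grows a noise component along
$$\zeta_s=\frac{\kappa}{1-\kappa}\sum_{l\in\mathcal C_s\text{ clean}}\xi_l-\sum_{l\in\mathcal C_s\text{ corrupt}}\xi_l,\qquad\|\zeta_s\|^2\approx K .$$
It ends near $a=1-\kappa$, $z=(1-\kappa)\zeta_s$. A corrupt point $i$ of the *other* cluster carries label $s$. It is inactive on block $s$ after the first step, but is revived if $\langle\zeta_s,\xi_i\rangle<-1$. This has probability about $k^{-\alpha}$, and a revived point is then fitted.

The difficulty is that revivals destroy both convexity and independence. We treat all updates by nearly revived points as an arbitrary external force. A chaining argument shows that no such force moves a neuron appreciably along the noise vector of any other point. See Appendix E.

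### 3.4 Comparison of results

| Result | Main condition beyond Assumption 1 | Outcome |
|---|---|---|
| George et al., Theorem 3.8 | $\gamma\lesssim1/k$, which forces $d\gtrsim k^2\log n$ | no-overfitting |
| Theorem 3.1 | $d\gtrsim k\log^4k\log n$ | no-overfitting |
| Theorem 3.3 | $k\asymp n$, $d/d^*\to\alpha>1$ | no-overfitting |
| Theorem 3.3 | $k\asymp n$, $d/d^*\to\alpha\in(1-q/2,1)$ | $k^{1-\alpha+o(1)}$ memorized |
| Theorem 3.2 | $d\le(2-\epsilon)k\log(n/k)$ | no termination |

To answer the conjecture, we take the dimension allowed by George et al. (2023) and vary $\gamma$.

**Corollary 3.4.** *Let Assumption 1 hold with $d=\lceil B\gamma^{-2}\log n\rceil$, where $B$ is any sufficiently large constant. Then with high probability:*

1. *If $\gamma\le k^{-1/2}\log^{-2}k$, the outcome is no-overfitting.*
2. *If $C\le k\le n/C$ and $\gamma^2\ge\dfrac{2B\log n}{k\log(n/k)}$, training never terminates. For $k\le n^{1-\epsilon}$, this covers all $\gamma\ge\sqrt{2B/(\epsilon k)}$.*
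3. *Let $m$ be fixed, let $\kappa$ tend to a positive limit, and put $\gamma^*=\sqrt{B/(2K)}$. Suppose that $\gamma/\gamma^*\to x>0$. The outcome is no-overfitting if $x<1$, and is not if $1<x<2/\sqrt3$.*

*Proof.* Apply Theorem 3.1, then Theorem 3.2 with $\epsilon=1$, and then Theorem 3.3 with $\alpha=x^{-2}$ and $q$ close to $1/2$. ∎

Thus no choice of the constant in $d\gtrsim\gamma^{-2}\log n$ removes the upper bound on $\gamma$.

## 4 Conclusion

The bound $\gamma\lesssim1/k$ for no-overfitting can be raised to $k^{-1/2}$, up to logarithms, and no further. The obstruction is the dimension: switching off $k$ points requires a noise component of norm about $\sqrt k$, which disturbs the remaining points.

**Limitations and future work.** For general $k$ our upper and lower bounds differ by logarithmic factors. Theorem 3.3 requires fixed width, polynomially small $\gamma$ and $\alpha>1-q/2$. We do not describe the outcome in the dimensions between Theorems 3.2 and 3.3. All results use small steps and a small initialization.

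## Appendix A. Properties of the data and network at initialization

Let $D=d-1$. We use the following standard facts, in which $e\perp v$ is a fixed unit vector.

- **(P1)** For fixed weights $b$, $\mathbb P(\langle e,\sum_lb_l\xi_l\rangle\ge t\|b\|)\le e^{-Dt^2/2}$. Conversely, for each $\epsilon>0$ we have $\mathbb P(\langle e,\xi\rangle\ge t)\ge c_\epsilon e^{-(1+\epsilon)Dt^2/2}$ for $0\le t\le t_\epsilon$ and large $D$. The converse follows by integrating the density of $\langle e,\xi\rangle$ over $[t,t+D^{-1/2}]$.
- **(P2)** For fixed $b$, the variable $\|\sum_lb_l\xi_l\|^2$ has mean $\|b\|^2$ and variance at most $2\|b\|^4/D$. It is at most $9\|b\|^2$ with probability at least $1-e^{-D}$.
- **(P3)** With high probability, all $b$ satisfy $\big|\|\sum_lb_l\xi_l\|-\|b\|\big|\le C\sqrt{n/d}\,\|b\|$ (Vershynin, 2012, Theorems 5.39 and 5.58).
- **(P4)** With high probability, all $b$ satisfy $\|\sum_lb_l\xi_l\|\ge c\|b\|-C\sqrt{\log n/d}\,\|b\|_1$. This is Theorem 1 of Raskutti et al. (2010), after normalizing the Gaussian columns.

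Put $\rho=\sqrt{40\log n/D}$. Then $\rho\le g/2$, and (P1) with $t=\rho$ gives probability at most $n^{-20}$. We assume throughout that (P3) and (P4) hold and that $|\langle\xi_i,\xi_l\rangle|\le\rho$ for $i\ne l$. When we condition on some of the noise vectors, we use only the restriction of these events to those vectors.

**Lemma A.1.** *With high probability the following hold.*

1. *Suppose that at some iteration all $p_{ij}$ are positive and no point of $\mathcal C_s$ has zero loss. Then each neuron $j$ of block $s$ moves by $hS_s$, where $S_s=\sum_{l\in\mathcal C_s}\beta_lu_l$, and $p_{ij}$ increases by at least $gnh/10$ for every $i\in[2n]$.*
2. *All $p_{ij}$ are positive at all times $0\le\tau\le1/(5gn)$.*

*Proof.* For $l\ne i$ we have $\langle u_l,u_i\rangle\in[g/2,3g/2]$, while $\|u_i\|^2=g+1$. Hence any set $\mathcal A$ of at least $n/3$ points satisfies
$$\frac{gn}{10}+2\le\frac{gn}6-4gk-1\le\sum_{l\in\mathcal A}\beta_l\langle u_l,u_i\rangle\le4gn-2 .$$
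Taking $\mathcal A=\mathcal C_s$ gives Statement 1.

Given its initial weight, a neuron is activated by the points of one of the two clusters independently, each with probability at least $1/2$. By Hoeffding's inequality, every neuron is initially activated by at least $n/3$ points, except with probability $2me^{-n/18}$. Initially $|p_{ij}|\le2h$ and all losses are positive. By induction, $gnht/10\le p_{ij}\le4gnht$ at iteration $t\ge1$, as long as the upper bound is below $1$, since then no loss vanishes. ∎

## Appendix B. Supporting lemmas

Let $H=25m^2n$. We write $\iota$ for any quantity of size at most $(mn)^{C'}\sqrt\eta$, with $C'$ an absolute constant. By Assumption 1 we may take $|\iota|\le(mn)^{-10}$.

**Regular points.** Call point $i$ *regular* if $p_{ij}>0$ for all $j\not\sim i$ and, when $i$ is clean, also for all $j\sim i$. For the weights $\Theta=(\theta_j)_{j\sim i}\in(\mathbb R^d)^m$ of one block, define the convex function
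$$F_i(\Theta)=\phi\Big(m-\sum_{j\sim i}p_{ij}\Big)\ \text{ ($i$ clean)},\qquad F_i(\Theta)=\sum_{j\sim i}\phi(p_{ij})\ \text{ ($i$ corrupt)}.$$
By (1), a regular point does not update the opposite block. Its update to its own block is $-h$ times a subgradient of $F_i$. A regular corrupt point has positive loss.

**Paths.** Let $I$ be a subset of a cluster, and let $\Phi$ be a Lipschitz curve in $(\mathbb R^d)^m$ with $\Phi(0)=0$. An *$(I,\Phi)$-path* is a curve
$$\theta_j(\tau)=\theta_j(0)+\Phi_j(\tau)+\sum_{l\in I}\beta_lT_{lj}(\tau)u_l,\qquad T_{lj}(0)=0,\qquad \|\Theta(0)\|\le4hn\sqrt m,$$
with the following property. For almost every $\tau$ there is a point within $3hn\sqrt m$ of $\Theta(\tau)$ at which $-\beta_l(T_{lj}'u_l)_j$ is a subgradient of $F_l$ for all $l\in I$. In particular $T_{lj}'\in[0,1]$.

While the points of $I$ are regular, their block under GD is an $(I,\Phi)$-path, where $\Phi$ collects the updates by all other points. For each $\Phi$ there is also a unique *exact* path $\Theta^\Phi$, which starts at $0$ and takes subgradients at $\Theta^\Phi(\tau)$ itself (Brézis, 1973).

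**Lemma B.1.** *Let $\Theta$ be an $(I,\Phi)$-path and $\tilde\Theta$ an $(I,\tilde\Phi)$-path, and put $e=\Phi-\tilde\Phi$. For $\tau\le H$,*
$$\|\Theta-\tilde\Theta\|\le\int_0^\tau\|e'\|+\iota,\tag{2}$$
$$\|\Theta-\tilde\Theta-e\|^2\le2\sum_{l\in I,\,j}(T_{lj}+\tilde T_{lj})\sup_{[0,\tau]}|\langle e_j,u_l\rangle|+\iota .\tag{3}$$

*Proof.* Let $U=\Theta-\tilde\Theta-e$. Monotonicity of subgradients gives $\langle U',\Theta-\tilde\Theta\rangle\le\omega$, where $\omega=Chmn^2$. Hence $(\|\Theta-\tilde\Theta\|^2+\omega)^{1/2}$ has derivative at most $\|e'\|+\sqrt\omega$, which gives (2). Also
$$\tfrac12(\|U\|^2)'\le\omega-\langle U',e\rangle\le\omega+\sum_{l,j}(T_{lj}'+\tilde T_{lj}')|\langle e_j,u_l\rangle|,$$
which gives (3). ∎

**Flows.** Let $F^I=\sum_{l\in I}F_l$ in the case $m=1$. Let $\theta^I$, with components $a^I$ and $z^I$, solve $\theta'\in-\partial F^I(\theta)$ with $\theta(0)=0$. Then $(\theta^I)'=\sum_{l\in I}\beta_lT_l'u_l$ with $T_l'\in[0,1]$, and $(a^I)'=g\sum_l\beta_lT_l'$.

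For clean $l$, the rate $T_l'$ is $1$ when $\langle\theta^I,u_l\rangle<1$ and $0$ when $\langle\theta^I,u_l\rangle>1$. For corrupt $l$, it is $1$ when $\langle\theta^I,u_l\rangle>0$ and $0$ when $\langle\theta^I,u_l\rangle<0$.

Taking $m$ copies of $\theta^I$ gives the exact $(I,0)$-path. Finally, if $\tilde\theta'\in-\partial F^I(\tilde\theta)+e(\tau)$, then monotonicity gives
$$\tfrac12\big(\|\tilde\theta-\theta^I\|^2\big)'\le\langle e,\tilde\theta-\theta^I\rangle.\tag{4}$$

## Appendix C. No-overfitting

Let $R=\sqrt{k+1/g}$ and $\varepsilon=C_1R(\rho+n^{-1/2})$, with $C_1$ a large absolute constant. The hypotheses of Theorem 3.1 make $\varepsilon$ as small a constant as we wish.

**Lemma C.1.** *With high probability, the following hold for all $\tau$ and every $I$ obtained from a cluster by deleting at most two points.*

1. *There is $\nu$ with $\|\nu\|\le15R$, $\langle\nu,u_l\rangle\ge2$ for clean $l\in I$, and $\langle\nu,u_l\rangle\le-1$ for corrupt $l\in I$. Moreover $\|\theta^I\|\le30R$.*
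2. *$|\langle z^I,\xi_i\rangle|\le\varepsilon$ for every $i\notin I$.*
3. *$a^I\ge\min\{gn\tau/2,1-\varepsilon\}$.*

*Proof.* Take $\nu=3v/\sqrt g-5\sum_{l\in I\text{ corrupt}}\xi_l$. Its properties follow from (P1), (P2) and $5\rho\sqrt k\le1$. They give
$$\tfrac12\big(\|\theta^I-\nu\|^2\big)'=\sum_lT_l'\beta_l\langle\theta^I-\nu,u_l\rangle\le-\sum_lT_l' .$$
So $\|\theta^I\|\le30R$, and the whole trajectory has length at most $CR^2\le Cn$.

The trajectory is independent of $\xi_i$ for $i\notin I$. It has an $n^{-1/2}$-net of size $O(n^{3/2})$. Applying (P1) on this net gives Statement 2.

By (P3), $\sum_l\langle z^I,\xi_l\rangle^2\le C(1+n/d)R^2\le\varepsilon^2n/4$. So if $a^I<1-\varepsilon$, all but $n/4$ clean points have $T_l'=1$. Then $(a^I)'\ge g(n-2k-2-n/4)\ge gn/2$, which gives Statement 3. ∎

**Lemma C.2.** *With high probability, for each cluster $I$, each clean $i\in I$ and all $\tau$,*
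$$\langle\theta^I,u_i\rangle\ge\min\{gn\tau/2,1-\varepsilon\}-0.03.$$

*Proof.* Let $J$ be a cluster with at most one point deleted. Let $i\in J$ be clean, and put $\Delta=\theta^J-\theta^{J\setminus i}$. Since $T_i'>0$ implies $\langle\theta^J,u_i\rangle\le1$, inequality (4) gives
$$\tfrac12(\|\Delta\|^2)'\le T_i'\big(1-\langle\theta^{J\setminus i},u_i\rangle\big).$$
By Lemma C.1, the bracket is at most $2\varepsilon+\mathbb 1\{\tau\le2/(gn)\}$. As $1/(gn)\le\varepsilon^2$, we obtain
$$\|\Delta\|^2\le4\varepsilon(T_i+\varepsilon).\tag{5}$$
By Lemma C.1, it suffices to show that $\|\Delta\|\le0.01$ at all times when $J=I$. Choose an absolute constant $C_0$ such that, for $d\ge C_0n$, (P3) gives $\|\sum_l b_l\xi_l\|\ge\|b\|/2$.

*Case $d\ge C_0n$.* The coefficient of $\xi_i$ in $\Delta$ is $T_i$, so $T_i\le2\|\Delta\|$. Then (5) gives $\|\Delta\|\le9\varepsilon$.

*Case $d<C_0n$.* Now $d\ge Ck\log^4k\log n$ and $\varepsilon\le CR\rho$. Let $\tau_*=C_2\log^2R$, with $C_2$ a large absolute constant. Since $R^2\log^4R\le C(k\log^4k+g^{-2})$, the product $\varepsilon\tau_*$ is as small as we wish. So (5) gives $\|\Delta\|\le0.01$ on $[0,\tau_*]$, for every $J$. It remains to show that $\theta^I$ is constant after $\tau_*$. Indeed, $T_i$ is then constant too, because $\sum_lT_l'\le-\frac12(\|\theta^I-\nu\|^2)'$, and (5) applies at all times.

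First we bound the individual losses $V_l=F_l(\theta^I)$ on $[0,\tau_*]$. Clean points have $V_l\le2$ by the above. The signal $a^J$ increases only when some clean $l$ has
$$1\ge\langle\theta^J,u_l\rangle\ge a^J-\varepsilon-0.01,$$
so $a^J\le3/2$. For corrupt $l$, inequality (4) now gives
$$\tfrac12\big(\|\theta^I-\theta^{I\setminus l}\|^2\big)'\le T_l'\langle\theta^{I\setminus l},u_l\rangle\le2 .$$
Hence $\|V\|_\infty\le C\sqrt{\tau_*}$.

Next we prove an error bound in the style of Hoffman (1952). Let $\pi$ be the projection of $\theta^I$ onto the polyhedron $\{F^I=0\}$, and put $\psi=\|\pi-\theta^I\|$. Then $\pi-\theta^I=\sum_l\mu_l\beta_lu_l$, where $\mu\ge0$ is supported on the constraints that are tight at $\pi$. Pairing with $\pi-\theta^I$ gives $\psi^2\le\langle\mu,V\rangle$. Pairing with $\nu$ gives $\|\mu\|_1\le15R\psi$, so (P4) yields $\|\mu\|\le C\psi$. Therefore $\psi\le C\|V\|$.

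By convexity, $\psi\psi'\le-F^I=-\|V\|_1$. Since $\|V\|^2\le\|V\|_1\min\{\|V\|_\infty,\|V\|_1\}$, it follows that
$$\psi'\le-c\max\{\psi/\sqrt{\tau_*},\,1\}\quad\text{while }\psi>0 .$$
As $\psi(0)\le15R$, the flow reaches the polyhedron by time $C\sqrt{\tau_*}\log R+C$. This is at most $\tau_*$ when $C_2$ is large. ∎

*Proof of Theorem 3.1.* We show by induction that all points are regular at all iterations with $0\le\tau\le H$. For $\tau\le1/(5gn)$ this is Lemma A.1. If all points were regular at earlier iterations, then by (2) every neuron of block $s$ is within $\iota$ of $\theta^{\mathcal C_s}$. For $\tau\ge1/(5gn)$, Lemmas C.1 and C.2 then show that the required $p_{ij}$ are at least $0.07-\iota$.

Consider an iteration at which a block receives $U$ updates. The potential $\sum_j\|\theta_j-\nu\|^2$ of that block falls by at least $2hU-2h^2nU\ge hU$. It starts below $CmR^2$. So training terminates within $CmR^2/h\le CR^2/\eta$ iterations, which is before time $H$.

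At termination, clean points activate neurons and so have zero loss. Corrupt points have positive loss and so activate no neuron.

Finally, at time $H$ both flows have $a\ge1/2$ and $\|z\|\le30R$. By (1), a test point is classified correctly if $|\langle z,\xi\rangle|\le1/4$ for both flows. By (P1), this fails with probability at most $\exp(-cd/R^2)$. ∎

## Appendix D. Non-termination

Let $\theta^*=v/\sqrt g$, which has $a=1$ and $z=0$.

**Lemma D.1.** *Under the hypotheses of Theorem 3.2, with high probability, each cluster $I$ and every $\theta$ satisfy $F^I(\theta)-F^I(\theta^*)\ge\sqrt g\,\|\theta-\theta^*\|$.*

*Proof.* Put $L=\log(n/k)$, $\epsilon'=\epsilon/40$ and $t=(1+2\epsilon')/\sqrt k$. By (P1), each cap $\{\xi:\langle e,\xi\rangle\ge t\}$ has the same probability $\mu\ge e^{-(1-\epsilon/4)L}$, provided $C_\epsilon$ is large.

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For $N$ samples with empirical measure $\mathbb P_N$ and a class of VC dimension at most $d\le2N$,
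$$\mathbb P\Big(\exists A:\ \mathbb P(A)-\mathbb P_N(A)>x\sqrt{\mathbb P(A)}\Big)\le4(2eN/d)^de^{-Nx^2/4}.$$
Apply it to half-spaces of $v^\perp$ and the $N=n-k$ clean points of $I$, with $x=\sqrt\mu/2$. The right side is at most
$$4\exp\big(2kL(L+1)-ke^{\epsilon L/4}/32\big)\le4e^{-kL}=o(1).$$
So every such cap contains at least $N\mu/2\ge2k$ clean noise vectors. By (P2), we may also assume that $\|\sum_{l\in I\text{ corrupt}}\xi_l\|\le(1+\epsilon')\sqrt k$.

Let $\theta$ have components $a=1+x$ and $z$. For the corrupt points use $\phi(p)\ge p$. Among the clean points keep only $2k$ from the cap centered at $-z/\|z\|$. Since $F^I(\theta^*)=k$,
$$\begin{aligned}F^I(\theta)-F^I(\theta^*)&\ge kx-(1+\epsilon')\sqrt k\,\|z\|+2k\,\phi(t\|z\|-x)\\&=k\,\big|x-t\|z\|\big|+\epsilon'\sqrt k\,\|z\|.\end{aligned}$$
For $k\ge C_\epsilon$ this is at least $|x|+\|z\|\ge\sqrt g\,\|\theta-\theta^*\|$. ∎

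*Proof of Theorem 3.2.* We show by induction that all $p_{ij}$ stay positive. While they do, the neurons of block $s$ receive identical updates. They therefore stay within $8hn$ of their mean $\bar\theta$, and $\bar\theta$ performs subgradient descent on $F^{\mathcal C_s}$ with step $h$.

Until some point of $\mathcal C_s$ has zero loss, Lemma A.1 keeps the $p_{ij}$ of this block positive, and $\bar\theta=\tau S_s+\iota$. The hypotheses give
$$g^2n\ge\frac{Cn\log n}d\ge\frac{Cn}{2k}.$$
So by (P1), every $l\in\mathcal C_s$ satisfies
$$\langle S_s,u_l\rangle=g(n-2k)+\beta_l+O(\rho\sqrt n)=g(n-2k)\big(1+O(n^{-1/2})\big).$$
When the first loss vanishes, $\bar\theta$ therefore has $a=1+O(n^{-1/2})$ and $\tau\le2/(gn)$. By (P2), it also has $\|z\|\le C/(g\sqrt n)$. Hence $\Delta=\bar\theta-\theta^*$ satisfies $\|\Delta\|\le C/(g\sqrt n)\le1/4$.

From then on, Lemma D.1 gives
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2h\sqrt g\,\|\Delta_t\|+2h^2n^2 .$$
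Let $r_0=2hn^2/\sqrt g$. Whenever $\|\Delta\|\ge r_0$, the next step reduces it by at least $h\sqrt g/2$. Each step has length at most $r_0$. So $\|\Delta\|$ never exceeds $1/4$, and after at most $1/(h\sqrt g)$ further steps it stays below $2r_0$. In particular $p_{ij}\ge1-\sqrt2/4-\iota>0$, which closes the induction.

Statement 1 follows, and so does Statement 2 on returning to the variables $w_j$. Finally, $\langle\theta^*,\sqrt g\,v+\xi\rangle=1$ for every unit vector $\xi\perp v$. By (1), every possible test point has $yf(x)=1+\iota$, and every corrupt point has $y_if(x_i)=-1+\iota$. ∎

## Appendix E. Partial overfitting

In this appendix, constants may depend on the fixed parameters of Theorem 3.3. All $o(1)$ terms are uniform over points, neurons, times and forces. We have $d\asymp n\log n$ and $g\gtrsim n^{-1/2}$. By (P3), the Gram matrix of the $\xi_l$ is within $\sigma=O(\sqrt{n/d})=o(1)$ of the identity in operator norm. Define
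$$r(\tau)=\min\{\tau,1-\kappa\},\qquad\bar a(\tau)=1-\frac{\kappa}{1-\kappa}\,r(\tau).$$
Note that $r\le1-\kappa\le\bar a$, with equality for $\tau\ge1-\kappa$.

### E.1 The flow

**Lemma E.1.** *Let $I$ be obtained from $\mathcal C_s$ by deleting $o(n)$ points. For all $\tau$,*
$$\Big\|z^I-r\,\zeta_s\Big\|=o(\sqrt n),\qquad\min\{gn\tau/2,\bar a\}-o(1)\le a^I\le\bar a+o(1).$$

*Proof.* Let $I$ contain $n_1$ clean and $n_2$ corrupt points. Put
$$b_2=\min\Big\{\tau,\frac{gn_1}{1+g(n_1+n_2)}\Big\},\qquad b_1=\min\Big\{\tau,\frac{1+gn_2b_2}{1+gn_1}\Big\},\qquad\tilde a=g(n_1b_1-n_2b_2).$$
Let $\tilde T_l=b_1$ for clean $l$ and $\tilde T_l=b_2$ for corrupt $l$. Let $(\xi_l^*)_{l\in I}$ be the dual basis of $(\xi_l)_{l\in I}$ in their span, and set
$$\tilde\theta=\frac{\tilde a}{\sqrt g}\,v+\sum_{l\in I}\beta_l\tilde T_l\,\xi_l^* .$$

For clean $l$, we have $\langle\tilde\theta,u_l\rangle=\tilde a+b_1\le1$, with equality whenever $b_1'<1$. For corrupt $l$, we have $\langle\tilde\theta,u_l\rangle=\tilde a-b_2\ge0$, with equality whenever $b_2'<1$. Hence $\tilde\theta'\in-\partial F^I(\tilde\theta)+e$, where $e=\sum_l\beta_l\tilde T_l'(\xi_l^*-\xi_l)$. This error has norm $O(\sigma\sqrt n)$ and vanishes for $\tau\ge1$. So (4) gives $\|\theta^I-\tilde\theta\|=O(\sigma\sqrt n)$. Since $b_2=r+o(1)$ and $b_1=1-\bar a+o(1)$, the first claim follows.

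It also follows that $\sum_{l\in I}(\langle z^I,\xi_l\rangle-\beta_l\tilde T_l)^2=o(n)$. Fix $\delta>0$. At each time, for all but $o(n)$ points, $\langle\theta^I,u_l\rangle$ is within $\delta/2$ of $a^I+1-\bar a$ if $l$ is clean, and of $a^I-r$ if $l$ is corrupt.

If $a^I<\bar a-\delta$, this gives $(a^I)'\ge g(n-2k-o(n))\ge gn/2$. If $a^I>\bar a+\delta$, it gives $(a^I)'\le-g(k-o(n))\le-1$. As $-1\le\bar a'\le0$ and $\delta$ is arbitrary, the second claim follows. ∎

### E.2 Exceptional points

Let $\zeta_s^{(i)}$ be $\zeta_s$ with the term of point $i$ omitted, if it has one. Put $Y_{is}=\langle\zeta_s^{(i)},\xi_i\rangle$. Write $Y_i$ for $Y_{is}$ when $s$ is the cluster not containing $i$.

By (P2), $\|\zeta_s^{(i)}\|^2=(1+o(1))K$ for all $i$ and $s$ with high probability. Given such a vector, (P1) shows that for fixed $y>0$,
$$\mathbb P(Y_{is}<-y)=\mathbb P(Y_{is}>y)=k^{-\alpha y^2+o(1)}.\tag{6}$$
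As $\alpha>3/4$, with high probability $|Y_{is}|\le1.2$ for all $i$ and $s$.

Fix a small $\delta>0$, and let $N_0=k^{1-\alpha(1-3\delta)^2+\delta}$ and $N=\max\{1,N_0\}$. Since $\alpha>1-q/2$, for small $\delta$ we have
$$gN^2\le n^{-c}.\tag{7}$$
Define the *exceptional* set $E=\{l:Y_l<-(1-\delta)\}$.

We also need a version of $E$ that does not depend on $\xi_i$. Let $E_i$ consist of those $l\ne i$ with $\langle\zeta_s^{(i)},\xi_l\rangle<-(1-2\delta)$, where $s$ is the cluster not containing $l$. Since $\rho<\delta$,
$$E\setminus\{i\}\subset E_i\subset\{l:Y_l<-(1-3\delta)\}.$$
By (6) and Markov's inequality, with high probability the last set has at most $N_0$ elements. It contains $E$.

Given $i$ and $s$, let $I=\mathcal C_s\setminus(E_i\cup\{i\})$. Call a force $\Phi$ *admissible* if
$$\Phi_j=\sum_{l\in E_i}\beta_l\varphi_{lj}u_l,$$
where each $\varphi_{lj}:[0,H]\to[0,6m]$ is nondecreasing and $1$-Lipschitz, with $\varphi_{lj}(0)=0$.

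**Lemma E.2.** *With high probability, for all $i$ and $s$, all admissible $\Phi$, all $j$ and all $\tau\le H$, the exact $(I,\Phi)$-path satisfies*
$$\|\theta_j^\Phi-\theta^I\|\le CN,\qquad\langle z_j^\Phi,\xi_i\rangle=r\,Y_{is}+o(1).$$

*Proof.* The first bound is (2). For the second, condition on all noise vectors except $\xi_i$. This fixes $E_i$, $I$ and every $\Theta^\Phi$.

By Lemma E.1, the curve $z^I-r\zeta_s^{(i)}$ has norm $o(\sqrt n)$. It is $Cn$-Lipschitz. Apply (P1) on a time grid of spacing $n^{-2}$, and note that $\rho\sqrt n=O(1)$. This gives $\langle z^I,\xi_i\rangle=rY_{is}+o(1)$, except with probability $n^{-10}$.

It remains to bound $\sup_{y\in\mathcal R}|\langle y,\xi_i\rangle|$, where
$$\mathcal R=\{z_j^\Phi(\tau)-z^I(\tau):\ \Phi\text{ admissible},\ j\text{ in block }s,\ \tau\le H\}.$$
This set contains $0$ and has radius at most $CN$. We estimate its covering numbers $\mathcal N(\mathcal R,x)$.

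*Nearby forces give nearby paths.* Each $z_j^\Phi$ and each $\Phi_j$ has norm $O(\sqrt n)$. By (P3), $\sum_{l\in I}(T_{lj}^\Phi)^2=O(n)$, and hence $\sum_{l,j}T_{lj}^\Phi=O(n)$. Suppose that the coefficients of two admissible forces differ by at most $2\varepsilon$ everywhere, where $n^{-5}\le\varepsilon\le1$. Their difference $e$ satisfies $\|e\|\le C\varepsilon N$. Since $I$ and $E_i$ are disjoint, it also satisfies $|\langle e_j,u_l\rangle|\le2\varepsilon N(g+\rho)$ for $l\in I$. As $N\le gn$, inequality (3) gives
$$\|\Theta^\Phi-\Theta^{\tilde\Phi}\|^2\le C\varepsilon\,gnN.\tag{8}$$

*Counting forces.* For each multiple of $\varepsilon$ in $[0,6m]$, record the first time in $\varepsilon\mathbb Z$ at which $\varphi_{lj}$ has reached that level, if there is one. Two functions with the same record differ by at most $2\varepsilon$. An entire force has at most $\exp(CN\varepsilon^{-1}\log n)$ possible records. Take $\varepsilon=cx^2/(gnN)$ in (8), and add a time grid of polynomial size. We obtain
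$$\log\mathcal N(\mathcal R,x)\le\frac{C\,gnN^2\log n}{x^2}\qquad\text{for }n^{-1}\le x\le CN .$$

*Chaining.* Apply Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) to a $1/n$-net of $\mathcal R$. With (7), it gives
$$\mathbb E\sup_{y\in\mathcal R}|\langle y,\xi_i\rangle|\le\frac Cn+\frac C{\sqrt d}\int_{1/n}^{CN}\sqrt{\log\mathcal N(\mathcal R,x)}\,dx\le\frac Cn+C\sqrt g\,N\log n=o(1).$$
The supremum is a $CN$-Lipschitz function of $\xi_i$. By concentration on the sphere, it exceeds its mean by more than $CN\rho=o(1)$ with probability at most $n^{-10}$. A union bound over $i$ and $s$ completes the proof. ∎

### E.3 Late training

**Lemma E.3.** *With high probability, the following hold at every iteration with $0\le\tau\le H$.*

1. *Every point outside $E$ is regular.*
2. *Every clean point activates all neurons of its own block.*
3. *After the update at this iteration, all $T_{ij}$ are at most $6m$.*

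*Moreover, for $\tau\le H$, every point $i$ and every neuron $j$ of block $s$,*
$$p_{ij}=a_j+r\,Y_{is}+\beta_iT_{ij}+o(1),\tag{9}$$
*and $(a_j,z_j)$ satisfies the bounds of Lemma E.1.*

*Proof.* We use induction. Assume Statements 1–3 at all earlier iterations, and fix $i$ and $s$.

Up to the current time, block $s$ is an $(I,\Phi+\Psi)$-path. Here $\Phi$ collects the updates by $E_i$ and is admissible, while $\Psi_j=\beta_iT_{ij}u_i$. By (2), the block is within $O(1)$ of $\Theta^\Phi$. Therefore
$$z_j-z_j^\Phi=z_j(0)+\beta_iT_{ij}\xi_i+y,$$
where $y$ lies in the span of the other noise vectors and $\|y\|=O(1)$. The projection of $\xi_i$ onto that span has norm $O(\sigma)$, so $\langle y,\xi_i\rangle=o(1)$. Lemma E.2 now gives (9).

Also $\|\theta_j-\theta^I\|\le CN$, so $|a_j-a^I|\le C\sqrt gN=o(1)$ by (7). This gives the bounds on $(a_j,z_j)$. None of the error terms depends on the iteration.

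Let $\tau_0=2/(gn)=o(1)$. For $\tau\le\tau_0$, both $r$ and $T_{ij}$ are $o(1)$. All $p_{ij}$ are then positive, by Lemma A.1 when $\tau\le1/(5gn)$ and by (9) afterwards. So Statements 1–3 hold.

For $\tau\ge\tau_0$, equation (9) becomes
$$p_{ij}=A_{is}+\beta_iT_{ij}+o(1),\qquad\text{where }A_{is}=\bar a+rY_{is}\in[-0.2,\,2.2].$$

*Statement 2.* Let $i$ be clean and let $s$ be its own block. By induction, $T_{ij}$ takes a common value $T_i$ on this block. The quantity $P=A_{is}+T_i$ equals $1+o(1)$ at time $\tau_0$. Whenever $P<0.9$, the loss of $i$ is positive by (1), so $T_i'=1$. The function $A_{is}$ has derivative at least $-1.25$ and is constant after time $1$. Hence $P\ge0.65$ throughout, and $p_{ij}>0$.

*Statement 1.* Let $i\notin E$ and $j\not\sim i$. By induction $T_{ij}=0$, so
$$p_{ij}\ge\bar a-(1-\delta)r-o(1)\ge\delta/2-o(1)>0 .$$
Together with Statement 2, this shows that $i$ is regular.

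*Statement 3.* We bound $T_{ij}$ whenever $i$ updates $j$. There are four cases.

- If $i$ is clean and $j\not\sim i$, an update requires $p_{ij}<0$, so $T_{ij}\le0.3$. In any event $-p_{ij}\le0.3$.
- If $i$ is clean and $j\sim i$, positive loss requires $\frac1m\sum_{j'\sim i}p_{ij'}<1.3$, so $T_i\le1.6$.
- If $i$ is corrupt and $j\sim i$, an update requires $p_{ij}>0$, so $T_{ij}\le2.3$. In any event $p_{ij}\le2.3$.
- If $i$ is corrupt and $j\not\sim i$, positive loss requires $-p_{ij}<3.3m$, so $T_{ij}\le3.3m+2.3\le5.6m$.

The update adds only $h$ to $T_{ij}$, so Statement 3 holds. ∎

### E.4 Proof of Theorem 3.3

Each iteration before termination increases $\sum_{i,j}T_{ij}$ by at least $h$. By Lemma E.3 this sum is at most $24m^2n<H$. So training terminates before time $H$, after $O(n/\eta)$ iterations. Clean points then activate neurons, so they have zero loss. A corrupt point either has zero loss, or activates no neuron and has loss $1$. This proves Statement 1.

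Let $M$ be the number of corrupt points with zero loss. Corrupt points outside $E$ are regular and so have positive loss. Hence $M\le|E|\le N_0$. If $\alpha>1$ and $\delta$ is small, then $N_0<1$ and $M=0$.

Now let $\alpha<1$, and let $i$ be corrupt with $Y_i<-(1+\delta)$. For $j\not\sim i$, equation (9) at time $H$ gives
$$p_{ij}\le(1-\kappa)(1+Y_i)+o(1)<0 .$$
So $i$ activates neuron $j$ after termination, and it must have zero loss. Given the opposite cluster, the $Y_i$ of one cluster are independent. By (6) and a Chernoff bound, for small $\delta$ we have with high probability
$$k^{1-\alpha(1+\delta)^2-\delta}\le M\le k^{1-\alpha(1-3\delta)^2+\delta}.$$
Since $\delta$ is arbitrary, Statement 2 follows.

Finally, the terminal neurons of block $s$ have $a_j=1-\kappa+o(1)$ and $\|z_j-(1-\kappa)\zeta_s\|=o(\sqrt n)$. Let $\xi$ be the noise of a test point. By (P1), outside an event of probability $n^{-\omega(1)}$, every neuron satisfies
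$$\big|a_j+\langle z_j,\xi\rangle-(1-\kappa)(1+\langle\zeta_s,\xi\rangle)\big|\le\delta/2 .$$
By (1), the test point is then classified correctly if $\langle\zeta_s,\xi\rangle>-(1-\delta)$ for both $s$. It has $yf(x)\le0$ if $\langle\zeta_y,\xi\rangle<-(1+\delta)$. The tail estimate (6) applies equally to $\langle\zeta_s,\xi\rangle$. So the test error lies between $k^{-\alpha(1+\delta)^2+o(1)}$ and $k^{-\alpha(1-\delta)^2+o(1)}$, which proves Statement 3. ∎
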